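\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A proof that Anderson-type mixing makes the Picard iteration for quasilinear diffusion converge globally at every contrast (and that damping cannot)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson acceleration is often seen to make a divergent Picard iteration converge. Its global theory, however, assumes a contractive or nonexpansive operator, and its estimates for other operators contain an optimization gain that is known only a posteriori. We address both points for the equation $-\operatorname{div}(a(u)K\nabla u)+cu=f$. Let $a$ be monotone with contrast $\kappa=\sup a/\inf a$ (bounded variation of $\log a$ is also treated). The main result is that freezing the coefficient at the geometric mean of its values at $m+1$ dyadically spaced iterates gives linear convergence from every initial guess, for all data and every $\kappa$. The required depth and the rate depend on $\kappa$ alone. For $c=0$ the depth is $O(\log\kappa)$, and each digit costs a number of linear solves polynomial in $\kappa$. Damping cannot replace the history: for $\kappa>\ex^{2\pi}$ there are data for which no damping rule converges linearly, even locally. We also prove that near the solution the gain of a least-squares step over $k$ residuals decays like $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$, and that this base is optimal. Together these results give a safeguarded Anderson method that converges globally and attains this local rate, with no assumption on the least-squares coefficients.
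\end{abstract}

\section{Introduction}

Anderson acceleration \cite{And65,WN11} replaces the latest iterate of a fixed point method by a combination of several earlier ones. It is used for speed and also for robustness, since it often succeeds when the underlying iteration fails. A standard application is the Picard, or frozen-coefficient, iteration for nonlinear diffusion, as in variably saturated flow \cite{LWWY12}.

The first local convergence theory, for contractions and bounded coefficients, is due to Toth and Kelley \cite{TK15}. Evans, Pollock, Rebholz and Xiao \cite{EPRX20} then showed that each step improves the linear rate by the gain of the optimization stage. Pollock and Rebholz \cite{PR21} extended this one-step estimate to noncontractive operators. Neither estimate says how small the gain will be. A priori improvements of the rate are now known for contractions \cite{GLZ23,LZ26}. Global convergence is known for modified methods applied to contractive or nonexpansive maps \cite{CK19,ZOB20,BL26}. For the unmodified method, Quartz, Liu and De Sterck \cite{QLD26} found the sharp Lipschitz constant for global convergence at depth one, and showed that no positive constant suffices at larger depths.

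These results leave open a further claim of \cite{EPRX20}: that a history of iterates enlarges the domain of convergence when the operator is not contractive. The claim is tested there on $-\operatorname{div}(a(u)\nabla u)=f$, where the damped iterations fail and the deep accelerated ones succeed. Standard theory says little about this example. The usual contraction argument needs small data or a small time step (see, e.g., \cite{LR16}). The energy argument for the Ka\v canov method \cite{HW22} needs a potential structure that a coefficient $a(u)$ does not have.

The purpose of this paper is to prove a strong form of the claim for
\begin{equation}\label{pde}
-\operatorname{div}\big(a(u)K(x)\nabla u\big)+c(x)u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega ,
\end{equation}
where the term $c\ge0$ allows for an implicit time step of any length. Write $\kappa=\sup a/\inf a$. Theorem \ref{thm:global} shows that an equally weighted, dyadically spaced history makes the radius of convergence infinite for every $\kappa$. The rate does not depend on $f$, $K$, $\Omega$, the dimension, or the steepness of $a$. The key idea is to test the equations with first integrals of an ordinary differential equation that moves all the iterates at once. Theorem \ref{thm:damp} shows that for $\kappa>\ex^{2\pi}$ no damping rule can do this, even locally.

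In addition, Theorem \ref{thm:aa} gives an a priori bound on the gain. The linearized Picard operator is not symmetric and need not be contractive. Nevertheless the gain decays at the rate familiar from conjugate gradients,
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
and no smaller rate holds for all data.

Two limits on the scope should be stated. First, global convergence comes from fixed weights, and the least-squares step is safeguarded. Nothing is claimed for the unsafeguarded sliding window. Second, the Kirchhoff transformation makes \eqref{pde} semilinear, and linear if $c=0$. Our subject is what a history does for the Picard iteration, rather than the cheapest way to solve \eqref{pde}.

The setting and algorithms are given in \S\ref{sec:alg}, the technical estimates in \S\ref{sec:tech}, and the main theorems in \S\ref{sec:rates}. In \S\ref{sec:test} we return to the test problem of \cite{EPRX20}, and \S\ref{sec:conc} concludes.

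\section{Anderson acceleration with a dyadic history}\label{sec:alg}

The following is assumed throughout.

\begin{assumption}
The set $\Omega\subset\R^d$ is bounded and open, $K\in L^\infty$ is symmetric and uniformly positive definite, $0\le c\in L^\infty$, and $f\in H^{-1}(\Omega)$. Moreover $a=\ex^\phi$, where $\phi\in C^1(\R)$ is not constant and $\phi'$ is bounded and integrable.
\end{assumption}

Set
\[
L=\sup\phi-\inf\phi=\log\kappa,\qquad V=\int_\R|\phi'| .
\]
Then $L\le V$, with equality for monotone $a$. Moving a constant factor from $a$ to $K$, we normalize $\phi(+\infty)=0$, so that $|\phi|\le L$. On $X=H^1_0(\Omega)$ we use the norm
\[
\nr v^2=\int_\Omega|\nabla v|_K^2+cv^2,\qquad |\eta|_K^2=K\eta\cdot\eta .
\]
Let $C_\Omega$ be the best constant in $\nr v_{L^2}\le C_\Omega\nr v$. For measurable $\psi$ with $|\psi|\le L$, the form
\[
B_\psi(v,\chi)=\int_\Omega \ex^\psi K\nabla v\cdot\nabla\chi+cv\chi
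\]
satisfies $\kappa^{-1}\nr v^2\le B_\psi(v,v)\le\kappa\nr v^2$. Define $G(\psi)\in X$ by $B_\psi(G(\psi),\cdot)=f$. The Picard operator is $g(u)=G(\phi(u))$. It has a fixed point $u^*$ by Schauder's theorem. The fixed point is unique, as one sees by testing the difference of two equations with $A(u_1)-A(u_2)$, where $A'=a$.

For a depth $m\ge0$ write
\[
n=m+1,\qquad P=2^m,\qquad [k]_i=2^i\lfloor k/2^i\rfloor .
\]

\begin{alg}[Dyadic mixing of depth $m$]\label{alg:mix}
Choose $v_0\in X$. At step $k=0,1,2,\dots$ set
\[
\psi_k=\frac1n\sum_{i=0}^m\phi(v_{[k]_i}),\qquad v_{k+1}=G(\psi_k).
\]
\end{alg}

Each step costs one linear solve. The method stores $m+1$ iterates and refreshes the $i$th of them every $2^i$ steps. The mixed iterate and the residual are
\[
u_k=\frac1n\sum_{i=0}^m v_{[k]_i},\qquad w_{k+1}=v_{k+1}-u_k .
\]
When $P$ divides $k$, the history consists of $v_k$ alone and $w_{k+1}=g(v_k)-v_k$.

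The schedule is that of a multigrid W-cycle \cite{Hac85}, and the reason for it is as follows. Once the first $l$ stored iterates have settled, the factor $a^{l/n}$ is in effect treated implicitly. The next level is then a Picard iteration for the factor $a^{1/n}$, whose contrast is close to one. The depth we need is
\begin{equation}\label{depth}
m+1\ge 25\,V\quad\text{if }c=0,\qquad\qquad m+1\ge 350\,\kappa V\quad\text{otherwise}.
\end{equation}

The second algorithm adds the optimization stage. It alternates plain and optimized steps, as in \cite{PSP16,FLS24}. It uses the gain to decide when an optimized step is worth taking, as suggested in \cite[\S3.3]{EPRX20}.

\begin{alg}[One Anderson cycle]\label{alg:aa}
Fix $\tau\in(0,1)$. Given $x\in X$ with $g(x)\ne x$, run Algorithm \ref{alg:mix} from $v_0=x$. After each step $k\ge1$:\\
\indent [a.] Define the gain $\theta_k$ and minimizing coefficients $\alpha$ by
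\[
\theta_k\nr{w_1}=\min_{\alpha_0+\dots+\alpha_k=1}\Big\|\sum_{j=0}^k\alpha_jw_{j+1}\Big\| .
\]
\indent [b.] If $k$ is the first index with $\theta_k\le\tau/2$, form $u^\alpha=\sum_j\alpha_ju_j$, and return $u^\alpha$ provided that $\nr{g(u^\alpha)-u^\alpha}\le\tau\nr{w_1}$.\\
\indent [c.] If $P$ divides $k$ and $\nr{w_{k+1}}\le\tau\nr{w_1}$, return $v_k$.
\end{alg}

The gain is measured against the first residual of the cycle, and $\theta_0=1$. A cycle that returns at step $k$ reduces $\nr{g(x)-x}$ by the factor $\tau$. It uses at most $k+1$ solves, since $g(x)$ is known from the preceding cycle.

\section{Technical preliminaries}\label{sec:tech}

Three results are needed: an expansion of the residual, a global estimate for differences of iterates, and a polynomial bound for the gain. The global estimate in \S\ref{sec:diff} needs no regularity of the solution. The local results use the following assumption, which holds for instance if $\Omega$ and $K$ are smooth and $f$ is bounded.

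\begin{assumption}\label{as:lip}
The number $\sigma=C_\Omega\nr{\phi'}_{L^\infty}\nr{\,|\nabla u^*|_K}_{L^\infty}$ is finite.
\end{assumption}

Subtracting the equations for $G(\psi)$ and $u^*$ gives
\begin{equation}\label{erreq}
B_\psi(G(\psi)-u^*,\chi)=-\int_\Omega(\ex^\psi-a(u^*))K\nabla u^*\cdot\nabla\chi .
\end{equation}
Hence the iterates of Algorithm \ref{alg:mix} satisfy
\begin{equation}\label{smooth}
\nr{v_{k+1}-u^*}\le\kappa^2\sigma\,C_\Omega^{-1}\max_{0\le i\le m}\nr{v_{[k]_i}-u^*}_{L^2}.
\end{equation}
The usual contraction argument requires $\sigma$ to be small. Here $\sigma$ is arbitrary.

\subsection{Expansion of the residual}

Let $X_\nu$ be closed subspaces of $X$ with $\operatorname{dist}(v,X_\nu)\to0$ for every $v\in X$. Except in Corollary \ref{cor:fem}, only $X_\nu=X$ is used.

\begin{lemma}\label{lem:cont}
Let $|\psi_\nu|\le L$, $\psi_\nu\to\psi$ in $L^2$, and $F_\nu\to F$ in $X'$. Then the Galerkin solutions $v^\nu\in X_\nu$ of $B_{\psi_\nu}(v^\nu,\cdot)=F_\nu$ converge in $X$ to the solution of $B_\psi(v,\cdot)=F$.
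\end{lemma}

\begin{proof}
Let $\pi_\nu$ be the orthogonal projection onto $X_\nu$. On $X_\nu$,
\[
B_{\psi_\nu}(v^\nu-\pi_\nu v,\cdot)=F_\nu-F+B_\psi(v,\cdot)-B_{\psi_\nu}(\pi_\nu v,\cdot).
\]
The right side tends to zero in $X'$ by dominated convergence. Coercivity finishes the proof.
\end{proof}

For the rest of this subsection Assumption \ref{as:lip} holds. Write $a_*=a(u^*)$, $B_*=B_{\phi(u^*)}$ and $\varphi=\phi(u^*)-\frac12(\sup\phi+\inf\phi)$. Then $\varphi\in W^{1,\infty}$ and $|\varphi|\le L/2$. Define $M$ by
\[
B_*(Mv,\chi)=-\int_\Omega a_*\,v\,K\nabla\varphi\cdot\nabla\chi\qquad(\chi\in X).
\]
This operator is bounded from $L^2$ to $X$, so it is compact on $X$. For spectral questions we complexify $X$ and keep $B_*$ bilinear.

\begin{lemma}\label{lem:res}
If $|\im\zeta|<\pi/L$, then $\Id-\zeta M$ is invertible and
\begin{equation}\label{res}
\nr{(\Id-\zeta M)^{-1}}\le\frac{\kappa^2\,\ex^{L|\re\zeta|}\,(1+|\zeta|\sigma)}{\cos(L\im\zeta/2)} .
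\end{equation}
In particular $\Id-M$ is invertible. The spectrum of $M$ lies in the union $\Sigma$ of the two closed discs with centers $\pm iL/(2\pi)$ and radius $L/(2\pi)$.
\end{lemma}

\begin{proof}
We use the exponential substitution familiar from drift-diffusion equations, with a complex exponent. The map $v\mapsto z=\ex^{\zeta\varphi}v$ is an isomorphism of $X$, and $\nr v\le \ex^{L|\re\zeta|/2}(1+|\zeta|\sigma)\nr z$. Since $\nabla v+\zeta v\nabla\varphi=\ex^{-\zeta\varphi}\nabla z$,
\begin{equation}\label{gauge}
B_*(v-\zeta Mv,\chi)=\int_\Omega \ex^{-\zeta\varphi}\big(a_*K\nabla z\cdot\nabla\chi+cz\chi\big).
\end{equation}
For $\chi=\bar z$, the real part of the right side is at least $\kappa^{-1}\ex^{-L|\re\zeta|/2}\cos(L\im\zeta/2)\nr z^2$. The Lax--Milgram lemma gives \eqref{res}. Finally, $\Sigma\setminus\{0\}=\{\lambda\ne0:|\im(1/\lambda)|\ge\pi/L\}$.
\end{proof}

Define polynomials by $r_0=1$, $q_k=\frac1n\sum_{i=0}^m r_{[k]_i}$ and $r_{k+1}(\lambda)=\lambda q_k(\lambda)$. Their coefficients are nonnegative, $q_k$ has degree exactly $k$, and $q_k(1)=1$.

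\begin{lemma}\label{lem:diff}
Let $u^*_\nu\in X_\nu$ be Galerkin solutions of \eqref{pde} with $u^*_\nu\to u^*$ in $X$ and $\sup_\nu\nr{\nabla u^*_\nu}_{L^\infty}<\infty$. Let $0<t_\nu\to0$, and let $e_\nu\in X_\nu$ converge weakly to $e$. Run Algorithm \ref{alg:mix} in $X_\nu$ from $v_0=u_\nu^*+t_\nu e_\nu$. Then $(v_k-u^*_\nu)/t_\nu\to r_k(M)e$ in $X$ for each $k\ge1$.
\end{lemma}

\begin{proof}
For $k=0$ the convergence holds in $L^2$ by Rellich's theorem. Suppose it holds in $L^2$ up to index $k$. The function $(s_0,\dots,s_m)\mapsto\exp(\frac1n\sum_i\phi(s_i))$ has a bounded continuous gradient. By the mean value theorem and dominated convergence,
\[
t_\nu^{-1}\big(\ex^{\psi_k}-a(u_\nu^*)\big)\nabla u_\nu^*\to a_*\,(q_k(M)e)\,\nabla\varphi\quad\text{in }L^2 .
\]
Now divide the Galerkin form of \eqref{erreq} by $t_\nu$ and apply Lemma \ref{lem:cont}.
\end{proof}

Take $X_\nu=X$. The operator $r_k(M)$ is compact for $k\ge1$, and bounded sequences have weakly convergent subsequences. So the lemma gives $v_k-u^*=r_k(M)e+o(\nr e)$ as $e=v_0-u^*\to0$. In particular $g$ is Fr\'echet differentiable at $u^*$, with $g'(u^*)=M$. Since $\Id-M$ is invertible, $\nr{w_1}$ and $\nr e$ are comparable for small $e$. Therefore, for each fixed $k$,
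\begin{equation}\label{expand}
u_k-u^*=q_k(M)e+o(\nr{w_1}),\qquad w_{k+1}=q_k(M)w_1+o(\nr{w_1}).
\end{equation}

\subsection{Relating differences of iterates to the initial residual}\label{sec:diff}

A \emph{dyadic interval} of level $l\in\{0,\dots,m\}$ is an interval $I=(j,k]$ with $k=j+2^l$, where $j\ge0$ is a multiple of $2^l$. If $l<m$, it is the left or right half of a dyadic interval of level $l+1$, its parent. Call $I$ \emph{regular} if it is a right half or has level $m$. The only regular interval with $j=0$ is $I_0=(0,P]$. Define weights by
\[
W\big((qP,(q+1)P]\big)=4^{-q},\quad W(\text{left half})=2W(\text{parent}),\quad W(\text{right half})=\tfrac12W(\text{parent}).
\]
The goal of this subsection is the following estimate.

\begin{prop}\label{prop:key}
Assume \eqref{depth}. For every $v_0\in X$ and every dyadic interval $I=(j,k]$,
\[
\nr{v_k-v_j}_{L^2}\le 36\,\kappa^3C_\Omega\,W(I)\nr{w_1}.
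\]
\end{prop}

Fix a multiple $N$ of $P$ and consider only intervals in $(0,N]$. Put $\eps=V/n\le1/25$. The proof uses $L$ and $V$ only as upper bounds for $|\phi|$ and $\int|\phi'|$. We can approximate $\phi$ uniformly by smooth functions that obey these bounds, vanish near $+\infty$, and have compactly supported derivative. By Lemma \ref{lem:cont} and induction, the corresponding $v_1,\dots,v_N$ converge in $X$. So we may assume that $\phi$ is itself such a function.

\medskip\noindent\textbf{The flow.} For $\mathbf s\in\R^{N+1}$ and $t\ge0$, let $Y=(Y_0,\dots,Y_N)$ solve
\begin{equation}\label{flow}
\dot Y_k=\ex^{-\Phi_k},\qquad Y(0)=\mathbf s,\qquad\text{where}\quad
\Phi_0=\phi_0,\quad \Phi_k=\frac1n\sum_{i=0}^m\phi_{[k-1]_i}\ \ (k\ge1),
\end{equation}
and $\phi_j=\phi(Y_j)$. Each $Y_j$ increases with speed at least $1/\kappa$, so
\begin{equation}\label{tv}
\int_0^\infty|\dot\phi_j|\,dt\le V .
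\end{equation}
Let $\partial$ be a derivative with respect to $\mathbf s$, and let $y_k=\ex^{\Phi_k}\partial Y_k$. Then $\partial\phi_j=\dot\phi_jy_j$ and $\dot y_k=\dot\Phi_ky_k-\partial\Phi_k$. That is,
\begin{equation}\label{yode}
\dot y_0=0,\qquad \dot y_k=\frac1n\sum_{i=0}^m\dot\phi_{[k-1]_i}\,\big(y_k-y_{[k-1]_i}\big)\quad(k\ge1).
\end{equation}
By \eqref{tv} and Gr\"onwall's inequality, $\partial Y$ is bounded uniformly in $t$ and $\mathbf s$. For large $t$, locally uniformly in $\mathbf s$, all $\phi_j$ vanish and $Y_k=t+Z_k(\mathbf s)$. Thus $Z_k$ is smooth with bounded gradient. If $\mathbf s=0$, then all the $Y_k$ coincide, and hence so do the $Z_k(0)$.

Now take $\mathbf s=\mathbf v(x)=(v_0(x),\dots,v_N(x))$. Define $y_k=\ex^{\Phi_k}\nabla_xY_k\in\R^d$ through the chain rule, so that \eqref{yode} holds for almost every $x$. At $t=0$ we have $y_0=\ex^{\psi_0}\nabla v_0$ and $y_k=\ex^{\psi_{k-1}}\nabla v_k$ for $k\ge1$. Therefore, for $\chi\in X$,
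\begin{equation}\label{flux}
\int_\Omega Ky_k(0)\cdot\nabla\chi+cv_k\chi=
\begin{cases}\langle f,\chi\rangle,&k\ge1,\\ \langle f,\chi\rangle-B_{\psi_0}(w_1,\chi),&k=0.\end{cases}
\end{equation}

Let $A_l$ be a primitive of $a^{l/n}$. For $I=(j,k]$ of level $l$ define
\[
\Psi_I=\frac1n\sum_{i=l}^m\phi_{[j]_i},\quad
\eta_I=\ex^{-\Psi_I}(y_k-y_j),\quad
\xi_I=A_l(Y_k)-A_l(Y_j),\quad
z_I=(Z_k-Z_j)(\mathbf v).
\]
The functions $z_I$ will be the test functions. By the chain rule $z_I\in H^1_0(\Omega)$, and
\begin{equation}\label{limit}
\eta_I=\nabla z_I,\qquad \xi_I=z_I\qquad\text{for large }t .
\end{equation}
Define the following functions of $x$:
\[
\hat\eta_I=\sup_{t\ge0}|\eta_I|_K,\quad \var\eta_I=\int_0^\infty|\dot\eta_I|_K\,dt,\quad
\hat\xi_I=\sup_{t\ge0}|\xi_I|,\quad \var\xi_I=\int_0^\infty|\dot\xi_I|\,dt .
\]
The bound on $\partial Y$ gives $\hat\eta_I\le C|\nabla\mathbf v|$ and $\hat\xi_I\le C|\mathbf v|$ for some constant $C$, so both lie in $L^2$.

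\medskip\noindent\textbf{Neighbors.} Let $I=(j,k]$ be regular of level $l$. Its set of neighbors $\cN(I)$, each with a distance $p(J)$, consists of
\[
\begin{aligned}
J&=(k-2^i,k],&&0\le i<l,&&p(J)=l-i,\\
J&=(j-2^i,j],&&0\le i\le l,&&p(J)=l-i+1 .
\end{aligned}
\]
The second family is omitted for $I=I_0$. The indices in \eqref{flow} are
\begin{equation}\label{index}
\begin{aligned}
{}[k-1]_i&=k-2^i, & [j-1]_i&=j-2^i &&\text{for }i\le l,\\
[k-1]_i&=[j]_i, & [j-1]_i&=[j]_i &&\text{for }l<i\le m .
\end{aligned}
\end{equation}
The left column holds for every dyadic interval. The right column holds for regular $I\ne I_0$.

On passing from an interval to one of its halves, $\Psi$ gains one term, of size at most $\eps$. Also, for regular $I\neq I_0$ and $I^-=(j-2^l,j]$,
\begin{equation}\label{sib}
\Psi_I-\Psi_{I^-}=(\phi_j-\phi_{j-2^l})/n ,
\end{equation}
which has size at most $\eps$. Hence $|\Psi_J-\Psi_I|\le p(J)\eps$ for $J\in\cN(I)$.

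\begin{lemma}\label{lem:transport}
If $I$ is regular, then almost everywhere
\begin{equation}\label{varbd}
\var\eta_I\le\eps\sum_{J\in\cN(I)}\ex^{p(J)\eps}\,\hat\eta_J,\qquad
\var\xi_I\le2\eps\,\ex^\eps\sum_{J\in\cN(I)}\ex^{p(J)\eps}\,\hat\xi_J .
\end{equation}
If $I$ is the left half of $I'$, and $I''$ is the right half, then
\begin{equation}\label{leftbd}
\hat\eta_I\le \ex^\eps(\hat\eta_{I'}+\hat\eta_{I''}),\qquad \hat\xi_I\le \ex^\eps(\hat\xi_{I'}+\hat\xi_{I''}).
\end{equation}
\end{lemma}

\begin{proof}
Let $I=(j,k]$ be regular, and subtract the equations \eqref{yode} for $k$ and $j$. By \eqref{index}, the terms with $i>l$ in both equations and the term with $i=l$ in the equation for $k$ add up to $\dot\Psi_I(y_k-y_j)$. The remaining terms belong to the neighbors. Hence
\[
\dot\eta_I=\frac1n\sum_{J=(j',k']\in\cN(I)}\pm\,\dot\phi_{j'}\,\ex^{\Psi_J-\Psi_I}\eta_J ,
\]
and \eqref{tv} gives the first bound in \eqref{varbd}.

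For the second, let $J=(j',k']$ be any dyadic interval, of level $i$. Put $U_J=A_i(Y_{k'})$ and $\Delta_J=\phi_{k'}-\phi_{j'}$. By \eqref{flow} and \eqref{index},
\[
\ex^{\Psi_J}\dot U_J=\Pi_i(k'),\qquad\text{where}\quad \Pi_i(k')=\prod_{0\le i'<i}\exp\Big(\frac{\phi_{k'}-\phi_{k'-2^{i'}}}{n}\Big).
\]
It follows that $\Pi_{i+1}(k')-\Pi_i(k')=(\ex^{\Delta_J/n}-1)\,\ex^{\Psi_J}\dot U_J$. By \eqref{sib},
\[
\ex^{\Psi_I}\dot\xi_I=\Pi_l(k)-\Pi_{l+1}(j).
\]
For $I=I_0$ the last term is replaced by $1$, because $\frac{d}{dt}A_m(Y_0)=\ex^{-\phi_0/n}$. Telescoping down to $\Pi_0=1$ gives
\[
\dot\xi_I=\sum_{J\in\cN(I)}\pm\,(\ex^{\Delta_J/n}-1)\,\ex^{\Psi_J-\Psi_I}\,\dot U_J .
\]
Here $|\ex^{\Delta_J/n}-1|\le \ex^\eps|\Delta_J|/n$. Moreover $\Delta_J=F(U_J)-F(U_J-\xi_J)$, where $F=\phi\circ A_i^{-1}$ has total variation at most $V$. Since $U_J$ is increasing in $t$,
\[
\int_0^\infty|\Delta_J|\,\dot U_J\,dt\le\int_\R\int_{U-\hat\xi_J}^{U+\hat\xi_J}|F'(s)|\,ds\,dU\le2V\hat\xi_J .
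\]
This proves \eqref{varbd}.

For \eqref{leftbd}, a difference across $I$ is the difference across $I'$ minus the difference across $I''$. It remains to note that $\Psi_{I'}$ and $\Psi_{I''}$ are within $\eps$ of $\Psi_I$, and that $A_l'\le \ex^\eps A_{l+1}'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: sums of weights.} For a left half, $W(I')+W(I'')=\frac34W(I)$. For a regular interval, the neighbors in the first family have weight $2^{i-l}W(I)$, and those in the second have weight $4\cdot2^{i-l}W(I)$. So for $1\le\gamma<2$,
\[
\sum_{J\in\cN(I)}\gamma^{p(J)}W(J)\le S(\gamma)W(I),\qquad S(\gamma)=\frac{9\gamma}{2-\gamma}.
\]
Since $\eps\le1/25$,
\begin{equation}\label{numbers}
2\ex^\eps S(\ex^\eps)\le20.5,\qquad 2S(\ex^{3\eps/2})\le20.5,\qquad 20.5\,\eps\le\tfrac56,\qquad \tfrac34\ex^{3\eps/2}\le\tfrac56 .
\end{equation}

\emph{Step 2: control of the flow by the test functions.} Let $\nr\cdot_\mu$ be the norm of $L^2(\mu\,dx)$, with $\mu=1$ or $\mu=c$. Suppose that $\nr{z_I}_\mu\le\Lambda W(I)$ for all regular $I$. Let $\Lambda'$ be the maximum of $\|\hat\xi_I\|_\mu/W(I)$ over all $I$. By \eqref{limit}, $\hat\xi_I\le|z_I|+\var\xi_I$. So Lemma \ref{lem:transport} and Step 1 give $\Lambda'\le\Lambda+\frac56\Lambda'$. Therefore
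\begin{equation}\label{step2}
\|\hat\xi_I\|_\mu\le6\Lambda W(I)\ \text{ for all }I,\qquad
\nr{\var\xi_I}_\mu\le123\,\eps\Lambda W(I)\ \text{ for regular }I .
\end{equation}
The same holds with $|\nabla z_I|_K$ and $\eta_I$ in place of $z_I$ and $\xi_I$.

\emph{Step 3: the energy identity.} For every $I=(j,k]$ we have $v_k-v_j=b_I\,\xi_I(0)$ with $\kappa^{-1}\le b_I\le\kappa$. Define
\[
\nr{(\eta,\xi)}_I^2=\int_\Omega \ex^{\Psi_I(0)}\eta^2+c\,b_I\,\xi^2 .
\]
Let $I$ be regular. Subtract the equations \eqref{flux} for $k$ and $j$, and take $\chi=z_I$:
\[
\int_\Omega \ex^{\Psi_I(0)}K\eta_I(0)\cdot\nabla z_I+c\,b_I\,\xi_I(0)\,z_I=\delta_I\,B_{\psi_0}(w_1,z_I).
\]
Here $\delta_I=1$ if $I=I_0$, and $\delta_I=0$ otherwise. By \eqref{limit}, $|\eta_I(0)-\nabla z_I|_K\le\var\eta_I$ and $|\xi_I(0)-z_I|\le\var\xi_I$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{energy}
\kappa^{-1/2}\nr{z_I}\le\nr{(|\nabla z_I|_K,z_I)}_I\le\nr{(\var\eta_I,\var\xi_I)}_I+\delta_I\,\kappa^{3/2}\nr{w_1}.
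\end{equation}

\emph{Step 4: closing the estimate.} We claim that
\begin{equation}\label{zbd}
\nr{z_I}\le6\kappa^2\,W(I)\nr{w_1}\qquad\text{for all regular }I .
\end{equation}

First let $c=0$. Put $D_I=\nr{(\hat\eta_I,0)}_I$ and $\gamma=\ex^{3\eps/2}$. Changing $\Psi$ by at most $\eps$ changes the weighted norm by a factor of at most $\ex^{\eps/2}$. So for a left half, \eqref{leftbd} gives $D_I\le\gamma(D_{I'}+D_{I''})$. For regular $I$, combine $\hat\eta_I\le|\nabla z_I|_K+\var\eta_I$ with \eqref{energy} and \eqref{varbd} to get
\[
D_I\le2\eps\sum_{J\in\cN(I)}\gamma^{p(J)}D_J+\delta_I\,\kappa^{3/2}\nr{w_1}.
\]
By Step 1, $D=\max_ID_I/W(I)$ satisfies $D\le\frac56D+\kappa^{3/2}\nr{w_1}$. Since $\nr{z_I}\le\kappa^{1/2}D_I$, this proves \eqref{zbd}.

For general $c$, let $\Lambda$ be the maximum of $\nr{z_I}/W(I)$ over regular $I$. Apply Step 2 to $\eta$ with $\mu=1$ and to $\xi$ with $\mu=c$. The weights $\ex^{\Psi_I}$ and $b_I$ are at most $\kappa$, so \eqref{energy} gives
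\[
\Lambda\le123\sqrt2\,\kappa\eps\,\Lambda+\kappa^2\nr{w_1}.
\]
By \eqref{depth}, $\kappa\eps\le1/350$. Hence $\Lambda\le2\kappa^2\nr{w_1}$, and \eqref{zbd} holds again.

Finally, $\nr{z_I}_{L^2}\le C_\Omega\nr{z_I}$ and $|v_k-v_j|\le\kappa\hat\xi_I$. So \eqref{zbd} and \eqref{step2} with $\mu=1$ give the proposition.
\end{proof}

\subsection{Explicit bounds for the optimization gain}

By \eqref{expand}, the gain is governed by $\nr{p(M)w_1}$ for $p$ in
\[
\mathcal P_k=\{\text{real polynomials of degree at most $k$ with }p(1)=1\}.
\]
We construct good polynomials by conformal mapping, as in the theory of semi-iterative methods \cite{ENV85}. The function
\[
\zeta(s)=\frac2L\log\frac{1+s}{1-s}
\]
maps the unit disc conformally onto the strip $|\im\zeta|<\pi/L$, with $\zeta(0)=0$ and $\zeta(\rho)=1$.

\begin{lemma}\label{lem:poly}
There are $p_k\in\mathcal P_k$ and a constant $C_\kappa$, depending only on $\kappa$, such that under Assumption \ref{as:lip},
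\[
\nr{p_k(M)}\le C_\kappa(1+\sigma)(k+1)^3\rho^k\qquad(k\ge0).
\]
\end{lemma}

\begin{proof}
Define $p_k$ by
\[
\frac{1-\zeta(s)}{1-s/\rho}\,\big(1-\zeta(s)\lambda\big)^{-1}=\sum_{k\ge0}\rho^{-k}p_k(\lambda)s^k .
\]
Since $\zeta(0)=0$, $p_k$ is a real polynomial of degree at most $k$. Setting $\lambda=1$ shows that $p_k(1)=1$. With $M$ in place of $\lambda$, the left side is analytic in the unit disc by Lemma \ref{lem:res}. Indeed the scalar factor has a removable singularity at $\rho$, and it is bounded by $C(1+|\zeta|)$ with $C=C(\kappa)$. On the circle $|s|=1-1/(k+2)$ we have $|\zeta|\le\frac2L\log(2k+3)$ and
\[
\frac{\ex^{L|\re\zeta|}}{\cos(L\im\zeta/2)}=\max_\pm\Big|\frac{1\pm s}{1\mp s}\Big|^2\,\frac{|1-s^2|}{1-|s|^2}\le4(k+2)^2 .
\]
Also $|s|^{-k}\le\ex$ there. Cauchy's estimate and \eqref{res} finish the proof.
\end{proof}

The next two results show that neither $\Sigma$ nor $\rho$ can be improved, whatever the coefficient $a$.

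\begin{lemma}\label{lem:eig}
Let $\Omega=(0,1)$, $K=1$ and $c=0$. Every $\lambda$ in the interior of $\Sigma$ is an eigenvalue of $M$ for some continuous $f$ with $u^*\in C_c^\infty(0,1)$. These problems can be chosen with $\sigma$ bounded as $\lambda$ ranges over a compact subset of the interior.
\end{lemma}

\begin{proof}
Let $\zeta=1/\lambda$, so that $L|\im\zeta|>\pi$. By \eqref{gauge}, $\lambda$ is an eigenvalue exactly when $(a_*^{1-\zeta}z')'=0$ has a nonzero solution in $H^1_0$. This means
\begin{equation}\label{char}
\int_0^1a(u^*)^{\zeta-1}\,dx=0 .
\end{equation}
Any $u^*\in C_c^\infty$ solves \eqref{pde} for some continuous $f$. The set of values $\int_0^1a(u)^{\zeta-1}dx$ with $u\in C_c^\infty$ is convex, because rescaled copies of functions can be placed side by side. Its closure contains $a(s)^{\zeta-1}$ for every $s\in\R$. The arguments of these numbers fill an interval of length greater than $\pi$. So $0$ is an interior point of the closure, and by convexity of the set itself.

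Choose three functions whose integrals form a triangle with $0$ in its interior. Place rescaled copies side by side, on intervals whose lengths are the barycentric coordinates of $0$. This gives \eqref{char}. The same three functions serve for all nearby $\zeta$, with lengths bounded below and hence with $\sigma$ bounded. Compactness gives the last claim.
\end{proof}

\begin{prop}\label{prop:sharp}
For every $\rho'\in(0,\rho)$ there is $\sigma_0$ with the following property. For every $k$ there are a problem \eqref{pde} on a finite union of intervals, with $\sigma\le\sigma_0$, and a unit vector $w\in X$, such that $\nr{p(M)w}\ge(\rho')^k$ for all $p\in\mathcal P_k$.
\end{prop}

\begin{proof}
Let $p\in\mathcal P_k$. The function $s^kp(1/\zeta(s))$ is analytic in the unit disc and continuous on its closure. The maximum principle at $s=\rho$ gives $\max_\Sigma|p|\ge\rho^k$. Let $E$ be obtained by shrinking each disc of $\Sigma$ about its center by the factor $\rho'/\rho$. Bernstein's growth inequality on each disc gives $\max_E|p|\ge(\rho')^k$.

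By the minimax theorem there is a probability measure $\mu$ on $E$ with $\int|p|^2d\mu\ge(\rho')^{2k}$ for all $p\in\mathcal P_k$. Only finitely many moments of $\mu$ matter, so by Carath\'eodory's theorem we may take it to have finitely many atoms $\lambda_i$, with masses $\mu_i$. For each $i$, take two disjoint copies of the problem of Lemma \ref{lem:eig} for $\lambda_i$, with unit eigenvector $\chi_i$. Let $w$ be $\sqrt{\mu_i}\re\chi_i$ on one copy and $\sqrt{\mu_i}\im\chi_i$ on the other. Then $\nr w=1$ and $\nr{p(M)w}^2=\int|p|^2d\mu$. The value of $\sigma$ for the union is the largest of its values for the pieces.
\end{proof}

\section{Convergence rates}\label{sec:rates}

We begin with the main result.

\begin{theorem}[Global convergence at every contrast]\label{thm:global}
Let the depth satisfy \eqref{depth}. For every $f\in H^{-1}(\Omega)$ and every $v_0\in X$, the iterates of Algorithm \ref{alg:mix} converge to $u^*$ in $X$, and
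\begin{equation}\label{main}
\nr{v_{qP}-u^*}_{L^2}\le48\,\kappa^3C_\Omega\,4^{-q}\nr{g(v_0)-v_0}\qquad(q\ge0).
\end{equation}
Under Assumption \ref{as:lip}, also
\begin{equation}\label{mainX}
\nr{v_{k+1}-u^*}\le120\,P\kappa^5\sigma\,4^{-\lfloor k/P\rfloor}\nr{g(v_0)-v_0}\qquad(k\ge0).
\end{equation}
If $a$ is monotone and $c=0$, one may take $m+1=\lceil25\log\kappa\rceil$, and then $P\le\kappa^{18}$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:key} to the intervals of level $m$. It shows that $v_{qP}$ converges in $L^2$ to some $v_\infty$, and that \eqref{main} holds with $v_\infty$ in place of $u^*$. Let $q=\lfloor k/P\rfloor$. Then $(qP,k]$ is a disjoint union of dyadic intervals, with at most one of each level $l<m$, and that one has weight at most $2^{m-l}4^{-q}$. Hence
\begin{equation}\label{allk}
\nr{v_k-v_\infty}_{L^2}\le(48+72P)\,\kappa^3C_\Omega\,4^{-\lfloor k/P\rfloor}\nr{w_1}.
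\end{equation}
So $\psi_k\to\phi(v_\infty)$ in $L^2$, and Lemma \ref{lem:cont} gives $v_{k+1}\to G(\phi(v_\infty))$ in $X$. Thus $v_\infty$ is a fixed point of $g$, and $v_\infty=u^*$. Estimate \eqref{mainX} follows from \eqref{allk} and \eqref{smooth}. For the last claim, $V=\log\kappa$ and $P\le2^{25V}\le\kappa^{18}$.
\end{proof}

Global convergence persists under discretization, with a rate independent of the mesh.

\begin{cor}[Finite elements]\label{cor:fem}
Assume \eqref{depth} and Assumption \ref{as:lip}. Let $X_h\subset X$ be finite-dimensional, with $\operatorname{dist}(v,X_h)\to0$ for each $v$ as $h\to0$. Suppose that there are Galerkin solutions $u_h^*\to u^*$ in $X$ with uniformly bounded gradients. Then there are $N$ and $h_0>0$ such that for all $h\le h_0$, Algorithm \ref{alg:mix} in $X_h$ satisfies
\[
\nr{v_{qN}-u_h^*}\le2^{-q}\nr{v_0-u_h^*}\qquad\text{for every }v_0\in X_h\text{ and }q\ge0 .
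\]
\end{cor}

\begin{proof}
By \eqref{smooth}, $\nr{g(v)-v}\le(1+\kappa^2\sigma)\nr{v-u^*}$. So by \eqref{mainX} there is a positive multiple $N$ of $P$ for which the map $T:v_0\mapsto v_N$ satisfies $\nr{Tv-u^*}\le\frac14\nr{v-u^*}$ on $X$. Consequently $\nr{r_N(M)}\le\frac14$. Let $T_h$ be the discrete map. The algorithm starts afresh at multiples of $P$, so it suffices to treat $q=1$.

Suppose that $\nr{T_hx_h-u_h^*}>t_h/2$ along a sequence $h\to0$, where $x_h\in X_h$ and $t_h=\nr{x_h-u_h^*}$. The vectors $T_hx_h$ are bounded, so $t_h$ is bounded. Pass to a subsequence with $t_h\to t$ and $(x_h-u_h^*)/t_h\rightharpoonup e$, where $\nr e\le1$. If $t>0$, Rellich's theorem and Lemma \ref{lem:cont} give $T_hx_h\to T(u^*+te)$, so $t/2\le t/4$. If $t=0$, Lemma \ref{lem:diff} gives $\frac12\le\nr{r_N(M)e}\le\frac14$. Both are contradictions.
\end{proof}

Next consider the damped Picard iteration $x_{k+1}=(1-\beta_k)x_k+\beta_kg(x_k)$.

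\begin{theorem}[The limit of damping]\label{thm:damp}
\ \\
(i) Let $\beta_k=\beta\in(0,1]$. If $\kappa<\ex^{(2-\beta)\pi}$, the damped iteration converges locally for all data satisfying Assumption \ref{as:lip}. If $\kappa>\ex^{(2-\beta)\pi}$, its linearization has spectral radius greater than one for some data.\\
(ii) If $\kappa>\ex^{2\pi}$, there are a problem on $(0,1)$ and a unit vector $e$ such that, with $x_0=u^*+te$,
\[
\liminf_{t\to0}\ \inf_{\beta_0,\dots,\beta_{k-1}\in[0,1]}\frac{\nr{x_k-u^*}}{\nr{x_0-u^*}}\ge1\qquad\text{for every }k .
\]
So no rule for choosing the $\beta_k$, adaptive or not, gives a bound $\nr{x_k-u^*}\le C\omega^k\nr{x_0-u^*}$ with $\omega<1$ in a neighborhood of $u^*$.
\end{theorem}

\begin{proof}
(i) With $r=L/(2\pi)$,
\[
\max_{\lambda\in\Sigma}|1-\beta+\beta\lambda|=\sqrt{(1-\beta)^2+\beta^2r^2}+\beta r .
\]
This is increasing in $r$ and equals one at $r=1-\beta/2$. Below that value, Lemma \ref{lem:res} shows that the derivative at $u^*$ has spectral radius less than one. It is then a strict contraction in an equivalent norm, which gives local convergence. Above that value, use Lemma \ref{lem:eig}.

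(ii) Now $r>1$, so Lemma \ref{lem:eig} gives a problem with an eigenvalue $\lambda$ satisfying $\re\lambda>1$. Since $M$ is compact, there is a bounded complex functional $\ell\ne0$ with $\ell\circ M=\lambda\ell$. Let $e$ maximize $|\ell|$ over the real unit sphere. By differentiability,
\[
(x_k-u^*)/t\to e'=\prod_{j<k}\big((1-\beta_j)\Id+\beta_jM\big)e ,
\]
uniformly in the $\beta_j$. Finally, $\nr{e'}\,|\ell(e)|\ge|\ell(e')|=|\ell(e)|\prod_j|1-\beta_j+\beta_j\lambda|\ge|\ell(e)|$.
\end{proof}

Damping $\log a$ instead of the iterate leads to the same linearized recursion. What separates Theorem \ref{thm:global} from Theorem \ref{thm:damp} is therefore the shape of the history. We now add the optimization stage.

\begin{theorem}[Convergence and gain of the Anderson cycles]\label{thm:aa}
Let Assumption \ref{as:lip} hold, and let $\tau\in(0,1)$.\\
(i) Under \eqref{depth}, every cycle of Algorithm \ref{alg:aa} returns by step $qP$, where $q$ is the least positive integer with $4^q\ge600P\kappa^5\sigma/\tau$. From every initial guess, repeated cycles reach $u^*$ or converge to it in $X$.\\
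(ii) For every depth $m\ge0$ and every $k$,
\begin{equation}\label{gain}
\limsup_{x\to u^*}\theta_k\le C_\kappa(1+\sigma)(k+1)^3\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k .
\end{equation}
Let $k_\tau$ be the first $k\ge1$ for which the right side is below $\tau/2$. In a neighborhood of $u^*$, the coefficients used in [b] are bounded and every cycle returns by step $k_\tau$.\\
(iii) The base in \eqref{gain} cannot be decreased, even if the constant may depend arbitrarily on $a$ and on an upper bound for $\sigma$.
\end{theorem}

\begin{proof}
(i) By \eqref{mainX}, $\nr{w_{qP+1}}=\nr{v_{qP+1}-v_{qP}}\le600P\kappa^5\sigma4^{-q}\nr{w_1}$. So test [c] succeeds by step $qP$. The returned points $x_\nu$ therefore satisfy $g(x_\nu)-x_\nu\to0$. They are bounded, since $g$ has bounded range. If a subsequence converges weakly to $x$, then $g(x_\nu)\to g(x)$ strongly along it, by Rellich's theorem and Lemma \ref{lem:cont}. Hence $x=u^*$ and the convergence is strong.

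(ii) The polynomials $q_0,\dots,q_k$ have degrees $0,\dots,k$ and equal one at $1$. So $\mathcal P_k$ is the set of their affine combinations. By \eqref{expand}, for each fixed $p\in\mathcal P_k$,
\begin{equation}\label{thetap}
\theta_k\le\nr{p(M)\tilde w}+o(1),\qquad \tilde w=w_1/\nr{w_1}.
\end{equation}
Lemma \ref{lem:poly} now gives \eqref{gain}. Thus, near $u^*$, the first $k$ with $\theta_k\le\tau/2$ is at most $k_\tau$.

Suppose that the minimizing coefficients at this index are unbounded along a sequence $x\to u^*$. We may assume that $k$ is constant and that the normalized vectors $(\alpha_1,\dots,\alpha_k)/\sum_{j\ge1}|\alpha_j|$ tend to some $b\ne0$. By minimality,
\[
\Big\|\sum_{j=1}^k\alpha_j(w_{j+1}-w_1)\Big\|\le2\nr{w_1}.
\]
So \eqref{expand} gives $Q(M)\tilde w\to0$, where $Q=\sum_jb_j(q_j-1)$. This polynomial is nonzero, has degree at most $k$, and vanishes at $1$. Hence it is a nonzero multiple of $(1-\lambda)^ip(\lambda)$ for some $i\ge1$ and $p\in\mathcal P_{k-1}$. As $\Id-M$ is invertible, $p(M)\tilde w\to0$. By \eqref{thetap}, $\theta_{k-1}\to0$, which contradicts $\theta_{k-1}>\tau/2$.

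The coefficients are therefore bounded near $u^*$. Then \eqref{expand} and the differentiability of $g$ give
\[
g(u^\alpha)-u^\alpha=\sum_j\alpha_jw_{j+1}+o(\nr{w_1}).
\]
The sum has norm at most $\frac\tau2\nr{w_1}$, so test [b] succeeds near $u^*$.

(iii) Fix $\rho'<\rho$, and take the problem and the vector $w$ of Proposition \ref{prop:sharp}. The factorization just used shows that $w,Mw,\dots,M^kw$ are linearly independent. So along $x=u^*+t(M-\Id)^{-1}w$, the gain $\theta_k$ tends to $\min_{\mathcal P_k}\nr{p(M)w}\ge(\rho')^k$ as $t\to0$. The bound $\sigma\le\sigma_0$ does not depend on $k$, and $\rho'<\rho$ is arbitrary.
\end{proof}

Near the solution the residual thus decreases, on average over a cycle, by a factor of at most $\tau^{1/(k_\tau+1)}$ per linear solve. This factor tends to $\rho$ as $\tau\to0$. The size $\sigma$ of the data enters the bounds on the length of a cycle only through its logarithm, both globally and locally.

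\section{The quasilinear damping test revisited}\label{sec:test}

We report no new computations, but the theory can be evaluated on the test in \cite[\S5.3]{EPRX20}. There $\Omega=(0,1)$, $c=0$, and
\[
a(u)=1.01+\tanh\big((u-0.5)/0.1\big),
\]
so $\kappa=201$ and $L=V\approx5.30$.

By Theorem \ref{thm:damp}, constant damping converges locally for all data if $\beta<2-L/\pi\approx0.31$. Any larger factor is linearly unstable for some data. The three factors reported to fail without acceleration, $\beta=1$, $0.8$ and $0.6$, all exceed this threshold.

By Theorem \ref{thm:aa}(ii), the optimized cycles converge locally for every bounded $f$, already with $m=0$. Their guaranteed factor per solve tends to $\rho\approx0.87$ as $\tau\to0$. Neither $0.31$ nor $0.87$ depends on the width of the transition layer in $a$.

Theorem \ref{thm:global} guarantees global convergence for $m\ge132$. The resulting period $2^m$ is far too long for practical use. The constants in \eqref{depth} were chosen to keep the proof short, and they are not a recommendation for computations.

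\section{Conclusion}\label{sec:conc}

For quasilinear diffusion, a suitably spaced history turns a Picard iteration that may be unstable under every damping into one that converges from every initial guess. The rate depends only on the variation of $\log a$. The gain of the optimization stage can be bounded in advance, and its optimal rate of decay is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Three questions remain open. For monotone $a$ and $c=0$, Proposition \ref{prop:sharp} requires on the order of $\sqrt\kappa$ solves per digit, while Theorem \ref{thm:global} achieves $O(\kappa^{18})$; the best global exponent is unknown. For $c\ne0$ our depth is $O(\kappa V)$, so the period is exponentially long, and we do not know whether logarithmic depth suffices. Finally, the behavior of the unsafeguarded sliding window on \eqref{pde} is not settled here.

\begin{thebibliography}{99}\small
\bibitem{And65} D. G. Anderson, Iterative procedures for nonlinear integral equations, J. ACM 12 (1965), 547--560.
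\bibitem{BL26} W. Bian and Z. Li, A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems, arXiv:2609.28950.
\bibitem{CK19} X. Chen and C. T. Kelley, Convergence of the EDIIS algorithm for nonlinear equations, SIAM J. Sci. Comput. 41 (2019), A365--A379.
\bibitem{ENV85} M. Eiermann, W. Niethammer and R. S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985), 505--533.
\bibitem{EPRX20} C. Evans, S. Pollock, L. G. Rebholz and M. Xiao, A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically), SIAM J. Numer. Anal. 58 (2020), 788--810; arXiv:1810.08455.
\bibitem{FLS24} X. Feng, M. P. Laiu and T. Strohmer, Convergence analysis of the alternating Anderson--Picard method for nonlinear fixed-point problems, arXiv preprint, 2024.
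\bibitem{GLZ23} C. Garner, G. Lerman and T. Zhang, Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations, arXiv:2311.02490.
\bibitem{Hac85} W. Hackbusch, \emph{Multi-Grid Methods and Applications}, Springer, 1985.
\bibitem{HW22} P. Heid and T. P. Wihler, A modified Ka\v canov iteration scheme with application to quasilinear diffusion models, ESAIM Math. Model. Numer. Anal. 56 (2022), 433--450.
\bibitem{LZ26} G. Lerman and T. Zhang, When windowed Anderson acceleration converges faster, arXiv:2610.30073.
\bibitem{LR16} F. List and F. A. Radu, A study on iterative methods for solving Richards' equation, Comput. Geosci. 20 (2016), 341--353.
\bibitem{LWWY12} P. A. Lott, H. F. Walker, C. S. Woodward and U. M. Yang, An accelerated Picard method for nonlinear systems related to variably saturated flow, Adv. Water Resour. 38 (2012), 92--101.
\bibitem{PR21} S. Pollock and L. G. Rebholz, Anderson acceleration for contractive and noncontractive operators, IMA J. Numer. Anal. 41 (2021), 2841--2872.
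\bibitem{PSP16} P. P. Pratapa, P. Suryanarayana and J. E. Pask, Anderson acceleration of the Jacobi iterative method: an efficient alternative to Krylov methods for large, sparse linear systems, J. Comput. Phys. 306 (2016), 43--54.
\bibitem{QLD26} T. Quartz, J. Liu and H. De Sterck, On the global convergence of Anderson acceleration, arXiv:2612.02735.
\bibitem{TK15} A. Toth and C. T. Kelley, Convergence analysis for Anderson acceleration, SIAM J. Numer. Anal. 53 (2015), 805--819.
\bibitem{WN11} H. F. Walker and P. Ni, Anderson acceleration for fixed-point iterations, SIAM J. Numer. Anal. 49 (2011), 1715--1735.
\bibitem{ZOB20} J. Zhang, B. O'Donoghue and S. Boyd, Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations, SIAM J. Optim. 30 (2020), 3170--3197.
\end{thebibliography}

\end{document}
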